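# Regularity of constrained *M*-estimates with decreasing, geometrically concave weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale of a constrained M-functional minimizes a univariate objective function, and a distribution is called regular when this function has the simplest possible pattern of critical points. Kent and Tyler (2001) proved regularity for one weight function, the exponential, and two classes of infinitely divisible laws. We consider all continuous nonincreasing weight functions $u$ for which $u(e^t)$ is strictly log-concave where positive, a family containing both the exponential weight and Tukey's biweight. We find a necessary and sufficient condition for a distribution to be regular with respect to every member of this family. The condition holds for the classes of Kent and Tyler. It also holds for the squared length of any log-concave random vector invariant under permutations and sign changes. Apart from strictness, the assumptions on $u$ are necessary for all distributions satisfying the condition to be regular. For bounded weights, and under symmetry, strict monotonicity and strict Schur concavity of the density, we deduce that the full location–scatter objective has at most one local minimum.

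## 1. Introduction and summary

The objective function of a constrained M-estimator [Kent and Tyler (1996)] is not convex, and even its population version can have several local minima. This paper determines when that possibility can be excluded for the scale parameter, simultaneously for a family of weight functions that contains the usual smooth choices.

Throughout, $\rho(s)$ is nondecreasing on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with

$$\rho(0+)=\rho(0)=0,\qquad \rho(\infty)=1,\qquad s\rho'(s)\to0\ \text{ as } s\to0 \text{ or } s\to\infty. \tag{1.1}$$

Its weight function is $u=2\rho'$. The last condition in (1.1) is automatic for nonincreasing $u$, since then $s\rho'(s)\le 2\{\rho(s)-\rho(s/2)\}$. Given $c>0$, $0<\varepsilon<1$ and a random vector $\mathbf X$ in $\mathbb R^p$, the constrained M-functional minimizes

$$L(\boldsymbol\mu,\Sigma)=cE\{\rho(Q)\}+\tfrac12\log\det\Sigma,\qquad Q=(\mathbf X-\boldsymbol\mu)^T\Sigma^{-1}(\mathbf X-\boldsymbol\mu), \tag{1.2}$$

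subject to $E\{\rho(Q)\}\le\varepsilon$. The critical points of $L$ are redescending M-functionals.

Tatsuoka and Tyler (2000) study the class $\mathscr F_p$ of distributions which, after an affine transformation, have a density $f$ invariant under permutations and sign changes, with $f(e^{v_1},\dots,e^{v_p})$ Schur concave. Under a strict monotonicity condition they show that, in these coordinates, every minimizer has the form $(\mathbf 0,I/\kappa)$. What remains is the profile objective

$$l(\kappa)=cE\{\rho(\kappa S)\}-\frac p2\log\kappa,\qquad S=\mathbf X^T\mathbf X. \tag{1.3}$$

DEFINITION 1.1 [Kent and Tyler (2001)]. A random variable $S>0$ is *regular* with respect to $\rho$ if, for some $c_0>0$, the function $l$ has

(a) no critical point when $c<c_0$;

(b) a single critical point, which is not an extremum, when $c=c_0$;

(c) exactly two critical points, a local minimum and a local maximum, when $c>c_0$.

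Theorem 2.1 of Kent and Tyler (2001) states that two classes are regular with respect to $\rho(s)=1-e^{-s}$. They are the positive stable laws and the class $\mathscr B^*$ of convolution powers, of order $\lambda\ge1$, of members of Bondesson's class $\mathscr B$. The proof uses Laplace transforms and is tied to that $\rho$. For the biweight, Kent and Tyler report regularity only for $S\sim\chi^2_p$. We know of no later extension.

Section 2 gives our main result, an explicit description of the distributions that are regular for every $\rho$ with $u$ nonincreasing and $u(e^t)$ strictly log-concave where positive. Infinite divisibility plays no part in it. The nearest relative of this result is Ibragimov's (1956) characterization of strong unimodality, whose multiplicative form is discussed by Cuculescu and Theodorescu (1998) and Simon (2010).

Section 3 shows that the class so described contains $\mathscr B^*$ and the stable laws. The theorem of Kent and Tyler therefore holds for all these weights, including the biweight. The class also contains $\mathbf X^T\mathbf X$ for the log-concave densities of $\mathscr F_p$, for its product densities when $p\ge2$, and for many of their scale mixtures. We further show that the bound $\lambda\ge1$ cannot be lowered for any $\rho$.

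Kent and Tyler pass from $l$ to the critical points of $L$ only for elliptical distributions. Section 4 does so for bounded weights and members of $\mathscr F_p$ satisfying two strictness conditions. Section 5 treats regression.

## 2. The main regularity theorem

It is convenient to work on a logarithmic scale. Put $Z=\log S$ and

$$w(t)=\rho'(e^t),\qquad \phi(t)=e^tw(t),\qquad \Psi(t)=E\{\phi(t+Z)\}. \tag{2.1}$$

By (1.1), $\phi$ is a bounded probability density. If $\eta$ has density $\phi$ and is independent of $Z$, then $\Psi$ is the density of $\eta-Z$. It is continuous, it vanishes at $\pm\infty$, and

$$\kappa\, l'(\kappa)=c\,\Psi(\log\kappa)-p/2. \tag{2.2}$$

Call a function unimodal if it is nondecreasing up to some point and nonincreasing afterwards. Three consequences of (2.2) will be used.

- If $\Psi$ is unimodal, then $l$ has at most one strict local minimum.
- If, in addition, $\Psi$ is not a positive constant on any interval, then $S$ is regular, with $c_0=p/(2\max\Psi)$.
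- If $\Psi$ is not unimodal, then for some $c$ the derivative $l'$ takes the signs $-,+,-,+$ in that order. Thus $l$ has two local minima and $S$ is not regular.

Let $\mathscr W$ be the class of $\rho$ for which $w$ is nonincreasing and log-concave. Let $\mathscr W^\circ$ be the subclass for which $\log w$ is strictly concave on $\{w>0\}$. Up to constant factors, $\mathscr W^\circ$ includes the weights

$$e^{-s},\qquad (1-s)_+^k\ \ (k>0),\qquad (1+s)^{-k}\ \ (k>1).$$

The second of these, with $k=2$, is the biweight.

Let $\mathscr R$ be the class of distributions on $(0,\infty)$ for which there is an $s_0>0$ such that

(R1) $s^{-1}E\{S;\,S\le s\}$ is nondecreasing on $(0,s_0]$;

(R2) on $(s_0,\infty)$ the distribution has a density $f_S$, possibly zero, with $sf_S(s)$ nonincreasing.

We write $S\in\mathscr R$ when the distribution of $S$ is in $\mathscr R$, and similarly for other classes.

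**THEOREM 2.1.** *A random variable $S>0$ is regular with respect to every $\rho\in\mathscr W^\circ$ if and only if $S\in\mathscr R$. More precisely:*

(a) *If $S\in\mathscr R$ and $\rho\in\mathscr W$, then $\Psi$ is unimodal. If moreover $\rho\in\mathscr W^\circ$, then $S$ is regular.*

(b) *If $S\notin\mathscr R$, then $\Psi$ fails to be unimodal for some $\rho\in\mathscr W^\circ$ with bounded weight function.*

(c) *If $\rho\notin\mathscr W$, then $\Psi$ fails to be unimodal for some $S\in\mathscr R$.*

The proof needs some facts about unimodal laws, that is, laws whose distribution function is convex to the left of some point and concave to its right. For the first two, see Dharmadhikari and Joag-Dev [(1988), Chapter 1].

1. Weak limits of unimodal laws are unimodal.

2. A nondegenerate law has a unimodal convolution with every unimodal law if and only if it has a log-concave density [Ibragimov (1956)].

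3. Let $H$ be the law of $Z$, and let $\xi$ be an independent standard exponential variable. For $a>0$, the density of $Z+\xi/a$ is
$$m_a(z)=a\int_{(-\infty,z]}e^{a(y-z)}H(dy).$$
This function is right-continuous, its jumps are upward, and, as measures,
$$H(dz)=m_a(z)\,dz+a^{-1}dm_a(z). \tag{2.3}$$
Write $m=m_1$ and $z_0=\log s_0$. Then (R1) says that $m$ is nondecreasing on $(-\infty,z_0]$, and (R2) says that $H$ has a nonincreasing density $h$ on $(z_0,\infty)$.

4. If $Z$ is unimodal, then $S\in\mathscr R$. To see this, let $z_0$ be a mode and let $h$ be the density of $H$ away from $z_0$. For $z<z_0$ we have $m(z)=\int_0^\infty e^{-y}h(z-y)\,dy$, which is nondecreasing.

PROOF OF THEOREM 2.1. (a) We first arrange that $m$ is nonincreasing on $[z_0,\infty)$. On that half-line $m$ is locally absolutely continuous, with $m'=h-m$ almost everywhere. If $h(x)\le m(x)$ for some $x>z_0$, then for all $z>x$,

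$$m(z)=e^{x-z}m(x)+\int_x^ze^{y-z}h(y)\,dy\ \ge\ h(z).$$

Such an $x$ exists, because the density $m$ cannot be nondecreasing on the whole line. Replace $z_0$ by the infimum of these $x$. Conditions (R1) and (R2) still hold, and $m$ is now nonincreasing on $[z_0,\infty)$.

Fix $\delta>0$. Let $H_\delta$ be the law of $Z+\delta$, and put $\sigma=H-H_\delta$ and $D(z)=m(z)-m(z-\delta)$. Then

$$\sigma(dz)=D(z)\,dz+dD(z),\qquad \int_{(-\infty,x]}e^z\sigma(dz)=e^xD(x). \tag{2.4}$$

We claim that

$$D(x)<0\quad\text{implies}\quad \sigma\le0\ \text{ on }(x,\infty). \tag{2.5}$$

Indeed, $D(x)<0$ forces $x>z_0$. On $(z_0+\delta,\infty)$ the measure $\sigma$ has density $h(z)-h(z-\delta)\le0$. If $x<z_0+\delta$, then on $[x,z_0+\delta]$ the function $m(z)$ is nonincreasing and $m(z-\delta)$ is nondecreasing. So $D$ is nonincreasing and negative there, and (2.4) gives $\sigma\le0$ on $(x,z_0+\delta]$. This proves (2.5).

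Now put

$$\Delta(t)=e^{-t}\{\Psi(t)-\Psi(t+\delta)\}=\int w(t+z)e^z\sigma(dz).$$

The integral converges absolutely because $\phi$ is bounded. Suppose that $\Delta(t_1)\ge0$, and set

$$N(x)=\int_{(-\infty,x]}w(t_1+z)e^z\sigma(dz).$$

We show that $N(x)\ge0$ for every $x$. Suppose first that $D\ge0$ on $(-\infty,x]$. For $y>0$, the set $\{z\le x: w(t_1+z)\ge y\}$ is either empty or a half-line $(-\infty,x_y]$ with $x_y\le x$. By (2.4) it has nonnegative mass under $e^z\sigma(dz)$, and integration over $y$ gives $N(x)\ge0$. If instead $D$ is negative somewhere in $(-\infty,x]$, then $\sigma\le0$ on $(x,\infty)$ by (2.5). In that case $N(x)\ge N(\infty)=\Delta(t_1)\ge0$.

Write $\{w>0\}=(-\infty,\tau)$, where $\tau\le\infty$. For $t_2>t_1$ define $r(z)=w(t_2+z)/w(t_1+z)$ when $z<\tau-t_1$, and $r(z)=0$ otherwise. The function $r$ is continuous with values in $[0,1]$, and it is nonincreasing because $w$ is log-concave. By Fubini's theorem,

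$$\Delta(t_2)=\int r\,dN=r(\infty)\Delta(t_1)+\int N\,d(-r)\ \ge\ 0. \tag{2.6}$$

Thus, for each $\delta$, once the inequality $\Psi(t)\ge\Psi(t+\delta)$ holds at some $t$, it holds at all larger $t$.

Suppose that $x<y$ and $\Psi(x)\ge\Psi(y)$. With $\delta=(y-x)/n$, there is a $t_1\in[x,y)$ with $\Delta(t_1)\ge0$. Hence $\Psi(t)\ge\Psi(t+\delta)$ for all $t\ge y$. Since $n$ is arbitrary and $\Psi$ is continuous, $\Psi$ is nonincreasing on $[y,\infty)$. It follows that $\Psi$ is strictly increasing up to its smallest maximizer and nonincreasing afterwards.

Finally, let $\rho\in\mathscr W^\circ$, and suppose that $\Psi$ is a positive constant on an open interval containing $t_1<t_2$. For small $\delta$ we have $\Delta(t_1)=\Delta(t_2)=0$, so $\int N\,d(-r)=0$ by (2.6). The function $r$ is strictly decreasing on $J=(-\infty,\tau-t_2)$, and $N$ is nonnegative and right-continuous. Hence $N=0$ on $J$, and so $H=H_\delta$ on $J$. This means that $P(Z\le z)=P(Z\le z-\delta)$ for all $z\in J$, and iteration gives $H(J)=0$. Then $\Psi(t_2)=0$, a contradiction. So $S$ is regular.

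(b) Suppose that $\Psi$ is unimodal for every $\rho\in\mathscr W^\circ$ with bounded weight. We must show that $S\in\mathscr R$. For $0<a\le1$ consider the bounded weights

$$u_n(s)\propto(s+1/n)^{a-1}(1-s)_+^{1/n}.$$

The corresponding $\rho_n$ lie in $\mathscr W^\circ$, and $\rho_n(s)\to\min(s^a,1)$ by dominated convergence. So the variables $\eta_n$ converge in law to $-\xi/a$, and $Z+\xi/a$ is unimodal by fact 1. As $m_a$ is right-continuous with upward jumps, it is a unimodal function attaining its maximum.

Let $z_0$ maximize $m_1$. Then (R1) holds. By (2.3), $0\le H(dz)\le m_1(z)\,dz$ on $(z_0,\infty)$. So on that half-line $H$ is absolutely continuous and every $m_a$ is continuous. Let $x<x'$ be points of $(z_0,\infty)$ at which the distribution function of $Z$ has derivatives $h(x)$ and $h(x')$. For (R2) it suffices to show that $h(x)\ge h(x')$, and we may assume $P(Z>x)>0$.

Let $A_+$ be the set of $a\in(0,1]$ such that $m_a(y)>m_a(x)$ for some $y>x$. Define $A_-$ in the same way with $y<x$. Both sets are open in $(0,1]$, since $m_a(y)$ is continuous in $a$. They are disjoint by unimodality. We have $1\notin A_+$. On the other hand, $A_+$ contains all small $a$, because $m_a(y)/a\to P(Z\le y)$ as $a\to0$.

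Since $(0,1]$ is connected, some $a$ belongs to neither set. For this $a$, the point $x$ maximizes $m_a$. By (2.3), $H(dz)\ge m_a(z)\,dz$ to the left of $x$, and $H(dz)\le m_a(z)\,dz$ to its right. Therefore

$$h(x)\ge m_a(x)\ge m_a(x')\ge h(x').$$

(c) Suppose that $\Psi$ is unimodal for every $S\in\mathscr R$. By facts 2 and 4, the continuous density $\phi$ is log-concave. So $w$ is log-concave and, being continuous, locally absolutely continuous. It remains to show that $w$ is nonincreasing.

Put $\Phi(t)=\rho(e^t)$ and $g=\phi-\Phi$. Then $g'(t)=e^tw'(t)$ almost everywhere. If $w$ is not nonincreasing, there are $t_1<t_2$ with $g(t_1)<g(t_2)$. Choose $t_0$ and $K>0$ with $K\phi(t_0)>1+g(t_1)$.

Let $H$ be proportional to the sum of a unit mass at $0$, Lebesgue measure on $(0,n)$, and a mass $K$ at $n$. Then $m$ vanishes on $(-\infty,0)$, is constant on $[0,n)$ and jumps upward at $n$. So $S\in\mathscr R$, with $z_0=n$. Also

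$$(1+n+K)\Psi(t)=\phi(t)+\{\Phi(t+n)-\Phi(t)\}+K\phi(t+n).$$

The right side is at least $K\phi(t_0)$ at $t=t_0-n$. At $t=t_i$, for $i=1,2$, it tends to $1+g(t_i)$ as $n\to\infty$. For large $n$ we therefore have $t_0-n<t_1<t_2$, with $\Psi(t_1)$ smaller than both $\Psi(t_0-n)$ and $\Psi(t_2)$. This contradicts unimodality. ∎

COMMENTS. 1. *Relation to earlier arguments.* When $\log S$ is unimodal, the first assertion of (a) follows directly from Ibragimov's theorem. Members of $\mathscr R$, however, can have several atoms or modes below $s_0$, and monotonicity of the weight is what allows for them. The step from $N\ge0$ to (2.6) is a classical device; see Barlow and Proschan [(1975), Chapter 4] and Quah and Strulovici (2009). Part (c) concerns the whole of $\mathscr R$, and a particular $S$ may well be regular for some $\rho\notin\mathscr W$.

2. *Weights with flat pieces.* Hampel's three-part weight lies in $\mathscr W$ but not in $\mathscr W^\circ$. Suppose that $\rho\in\mathscr W$ and that $\log w$ is strictly concave on some open interval $J_0$. If $\Psi$ had a positive flat piece, the last paragraph of the proof of (a) would give $H=H_\delta$ on $J_0-t_2$ for all small $\delta$. Then $H$ would have a constant density there. Hence any $S\in\mathscr R$ with a density such that $sf_S(s)$ is not almost everywhere constant on any interval is still regular.

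3. *Uniqueness of the scale.* The constraint $E\{\rho(\kappa S)\}\le\varepsilon$ has the form $\kappa\le\kappa_0$, with $\kappa_0$ free of $c$. A constrained minimizer exists because $l(0+)=\infty$. If $S$ is regular, the only candidates are $\kappa_0$ and the local minimizer $\kappa_1$. Suppose that they tie at some $c$, with $\kappa_1<\kappa_0$. Then $E\{\rho(\kappa_1S)\}<E\{\rho(\kappa_0S)\}$, so this same $\kappa_1$ is strictly better than $\kappa_0$ for every larger $c$. For given $\varepsilon$, the minimizer is thus unique for all $c$ with at most one exception.

## 3. Classes of regular distributions

The density of $\mathbf X^T\mathbf X$ is seldom explicit outside the elliptical case, so we need a way of verifying (R1) and (R2) without it. Let $\mathscr L$ be the class of distributions on $(0,\infty)$ for which

$$M(z)=E\{S;\,S\le e^z\}$$

is log-concave in $z$.

Bondesson's class $\mathscr B$ consists of the densities proportional to $s^{\beta-1}\prod_{j=1}^n(1+c_js)^{-\gamma_j}$, with positive parameters, and their nondegenerate weak limits. A law on $(0,\infty)$ is self-decomposable when its Laplace transform has the form

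$$\theta(\kappa)=\exp\Big\{-b\kappa-\int_0^\infty(1-e^{-\kappa y})\frac{k(y)}y\,dy\Big\}, \tag{3.1}$$

with $b\ge0$ and $k\ge0$ nonincreasing. Members of $\mathscr B$ are generalized gamma convolutions, and these are self-decomposable [Bondesson (1992)].

**THEOREM 3.1.** (a) *If $S\in\mathscr L$ and $T\in\mathscr R$ are independent, then $TS\in\mathscr R$. In particular, $\mathscr L\subset\mathscr R$.*

(b) *If $(\log Y_1,\dots,\log Y_n)$ has a log-concave density invariant under permutations, then $Y_1+\dots+Y_n\in\mathscr L$.*

(c) *If $F\in\mathscr L$, then $F^{*\lambda}\in\mathscr L$ for all integers $\lambda\ge1$. If $F$ is also self-decomposable, this holds for all real $\lambda\ge1$.*

(d) *The class $\mathscr L$ contains $\mathscr B^*$ and the positive stable laws of index $0<a\le1$.*

**COROLLARY 3.1.** *Let $\mathbf X$ have a density $f$ invariant under permutations and sign changes. Suppose that one of the following holds:*

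(i) *$f(e^{v_1},\dots,e^{v_p})$ is log-concave;*

(ii) *$f$ is log-concave;*

(iii) *$p\ge2$, and $f(\mathbf x)=\prod g(x_i)$ satisfies the conditions defining $\mathscr F_p$.*

*Then $\mathbf X^T\mathbf X$ lies in $\mathscr R$, and so is regular for every $\rho\in\mathscr W^\circ$. The same is true of $T\,\mathbf X^T\mathbf X$ for any independent $T\in\mathscr R$, in particular whenever $\log T$ is unimodal.*

**PROPOSITION 3.1.** *For every $\rho$ satisfying (1.1) and every $0<\lambda<1$, there is an $F\in\mathscr B$ such that $F^{*\lambda}$ is not regular.*

Our main tool is the theorem of Prékopa (1973): if $g(t,\mathbf v)$ is log-concave on $\mathbb R\times\mathbb R^n$, then $\int g(t,\mathbf v)\,d\mathbf v$ is log-concave in $t$. We also use the following consequence. For probability measures and $q(x,y)=x+y$ it amounts to the closure of the increasing failure rate class under convolution [Barlow, Marshall and Proschan (1963)].

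**LEMMA 3.1.** *Let $\nu_1,\nu_2$ be nonzero measures on $\mathbb R$ such that $G_i(z)=\nu_i(-\infty,z]$ is finite and log-concave. Let $q(x,y)$ be convex and nondecreasing in each argument. If $(\nu_1\times\nu_2)\{q\le t\}$ is finite for all $t$, then it is log-concave in $t$.*

PROOF. For $v<\log G_i(\infty)$ put $g_i(v)=\min\{z:G_i(z)\ge e^v\}$. Then $g_i(v)\le z$ exactly when $v\le\log G_i(z)$. So $g_i$ is convex, and it carries the measure $e^v\,dv$ on its domain to $\nu_i$. The quantity in question equals

$$\iint 1\{q(g_1(v_1),g_2(v_2))\le t\}\,e^{v_1+v_2}\,dv_1\,dv_2,$$

taken over the product of the domains. The integrand is log-concave in $(t,v_1,v_2)$, and Prékopa's theorem applies. ∎

PROOF OF THEOREM 3.1. (a) Take $\rho\in\mathscr W$ and put $\tilde\rho(s)=E\{\rho(sS)\}$. By the properties of $\Psi$ noted after (2.1), $\tilde\rho$ satisfies our standing assumptions. Moreover,

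$$\tilde w(t)=\tilde\rho\,'(e^t)=\int w(t+z)\,dM(z)$$

is nonincreasing. If $\nu(-\infty,x]=w(-x)$, then $\tilde w(t)=(\nu\times dM)\{(x,z):x+z\le-t\}$, which is log-concave by the lemma. So $\tilde\rho\in\mathscr W$.

The pairs $(\rho,TS)$ and $(\tilde\rho,T)$ have the same function $\Psi$, and it is unimodal by Theorem 2.1(a). Since $\rho\in\mathscr W$ was arbitrary, Theorem 2.1(b) gives $TS\in\mathscr R$. The choice $T=1$ gives $\mathscr L\subset\mathscr R$.

(b) Let $g$ be the density of $(\log Y_1,\dots,\log Y_n)$. By exchangeability,

$$M(z)=nE\Big\{Y_1;\ \sum Y_i\le e^z\Big\}=n\int e^{v_1}\,1\Big\{\log\sum e^{v_i}\le z\Big\}\,g(\mathbf v)\,d\mathbf v.$$

Since $\log\sum e^{v_i}$ is convex, the integrand is log-concave in $(z,\mathbf v)$. Now apply Prékopa's theorem.

(c) Let $\mathscr G$ be the class of distribution functions $F$ on $(0,\infty)$ with $F(e^z)$ log-concave. We need three properties.

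First, $\mathscr G$ is closed under convolution, by the lemma with $q(x,y)=\log(e^x+e^y)$.

Second, $\mathscr L\subset\mathscr G$. Indeed, $e^zF(e^z)=\int G(z-y)\,dM(y)$ with $G(x)=e^x1\{x\ge0\}$, and the lemma applies with $q(x,y)=x+y$.

Third, $\mathscr L$ and $\mathscr G$ are closed under weak convergence to a law on $(0,\infty)$. The log-concavity inequality passes to the limit at triples of continuity points. It extends to all triples by shifting them slightly to the right and using right-continuity.

Now let $F\in\mathscr L$ and $\lambda>1$, and suppose that $F^{*(\lambda-1)}\in\mathscr G$. Following Kent and Tyler (2001), differentiate the Laplace transform to get $(\theta^\lambda)'=\lambda\theta'\theta^{\lambda-1}$. In terms of measures,

$$s\,F^{*\lambda}(ds)=\lambda\,\{sF(ds)\}*F^{*(\lambda-1)}.$$

The lemma, with $q(x,y)=\log(e^x+e^y)$, shows that $F^{*\lambda}\in\mathscr L$. The first two properties now settle the case of integer $\lambda$.

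The form (3.1) is preserved by positive powers. For real $\lambda$ it is therefore enough to show that every self-decomposable law on $(0,\infty)$ lies in $\mathscr G$. For $\alpha,d>0$, the distribution function $\min\{(s/d)^{\alpha/n},1\}$ is in $\mathscr G$. Its $n$-fold convolution has Laplace transform

$$\Big\{1-\frac\alpha n\int_0^d(1-e^{-\kappa y})(y/d)^{\alpha/n}\,\frac{dy}y\Big\}^n,$$

which tends to (3.1) with $b=0$ and $k=\alpha1_{(0,d)}$. So that law is in $\mathscr G$, as is the point mass at any $b>0$. A general $k$ is almost everywhere an increasing limit of finite sums of functions $\alpha1_{(0,d)}$. The first and third properties finish the argument.

(d) For the densities generating $\mathscr B$, the log-density of $\log S$ is $\beta z-\sum\gamma_j\log(1+c_je^z)$ plus a constant, which is concave. Part (b) with $n=1$ and closure under weak limits give $\mathscr B\subset\mathscr L$. Then $\mathscr B^*\subset\mathscr L$ by (c).

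For $0<a<1$, let the $Y_i$ be independent with $P(Y_i>s)=s^{-a}$ for $s\ge1$. Their logarithms are exponential, so $n^{-1/a}\sum_{i\le n}Y_i\in\mathscr L$ by (b). These sums converge to the law with Laplace transform $\exp\{-\Gamma(1-a)\kappa^a\}$, and $\mathscr L$ is invariant under changes of scale. The case $a=1$ is a point mass, which is clearly in $\mathscr L$. ∎

PROOF OF COROLLARY 3.1. The vector with components $\log X_i^2$ has density $f(e^{v_1/2},\dots,e^{v_p/2})\exp(\sum v_i/2)$. Under (i), the conclusions follow from Theorem 3.1(a) and (b).

It is known that (ii) implies (i); see Cordero-Erausquin, Fradelizi and Maurey (2004). Briefly, $f$ is nonincreasing in each $|x_i|$. For positive vectors, with geometric means taken by coordinates,

$$f(\sqrt{\mathbf x\mathbf y})\ge f\{(\mathbf x+\mathbf y)/2\}\ge\{f(\mathbf x)f(\mathbf y)\}^{1/2}.$$

The same argument applies to weighted means.

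Under (iii), $g$ is nonincreasing on $(0,\infty)$, because the densities of $\mathscr F_p$ are radially nonincreasing [Kent and Tyler (2001), Section 1]. Schur concavity in the first two coordinates gives $g(\sqrt{xy})^2\ge g(x)g(y)$. Thus $\log g(e^v)$ is monotone and midpoint concave, hence concave, and (i) holds. ∎

PROOF OF PROPOSITION 3.1. Fix $d>\log(1/\lambda)$. Let $S_n$ have density proportional to

$$s^{1/n-1}\exp(-s^{-1}-e^{-nd}s),$$

with distribution $F_n$ and Laplace transform $\theta_n$. This is a generalized inverse Gaussian law, so it belongs to $\mathscr B$ [Bondesson (1992)].

The density of $n^{-1}\log S_n$ is proportional to $\exp\{x-e^{-nx}-e^{n(x-d)}\}$. By dominated convergence its limit law has distribution function $G(x)=(e^x-1)/(e^d-1)$ on $[0,d]$. If $\xi$ is an independent standard exponential variable, then

$$\theta_n(e^{-nx})=P\{n^{-1}(\log S_n-\log\xi)\le x\}\to G(x).$$

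Apply the same identity to $R_n\sim F_n^{*\lambda}$, whose Laplace transform is $\theta_n^\lambda$. It shows that $n^{-1}\log R_n$ has limiting distribution function $G^\lambda$. So does $n^{-1}(\log R_n-\eta)$.

The density of $G^\lambda$ on $(0,d)$ is proportional to $e^x(e^x-1)^{\lambda-1}$. It decreases strictly up to $\log(1/\lambda)$ and then increases strictly, so the limit law is not unimodal. By fact 1 of Section 2, $\eta-\log R_n$ is not unimodal for large $n$. Hence $R_n$ is not regular. ∎

COMMENTS. 1. Corollary 3.1 goes beyond the theorem of Kent and Tyler even for the exponential weight. It covers, for example, the uniform distribution on any convex body invariant under permutations and sign changes. There $S$ is bounded and nondegenerate, so it is not infinitely divisible.

2. The class $\mathscr L$ is strictly larger than the class of laws for which $\log S$ has a log-concave density. A stable law of index $a<1$ has the latter property only when $a\le1/2$ [Simon (2010)].

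3. By Proposition 3.1, there is no $\rho$ for which all generalized gamma convolutions are regular.

4. Symmetry cannot simply be omitted from Corollary 3.1(ii). Let $X$ be uniform on $(-1,2)$ and $S=X^2$. Then $sf_S(s)=\sqrt s/6$ increases on $(1,4)$, so (R2) requires $s_0\ge4$. But $E\{S;S\le1\}=2/9>1/6$, so the function in (R1) decreases just to the right of $s=1$. Thus $S\notin\mathscr R$.

## 4. Stationary points without elliptical symmetry

We now return to the full objective (1.2). By affine equivariance we may work in coordinates in which the density $f$ of $\mathbf X$ is invariant under permutations and sign changes. In addition to this invariance, we assume the following.

1. On $(0,\infty)^p$, $f$ is strictly decreasing in each coordinate.
2. The function $f(e^{v_1},\dots,e^{v_p})$ is strictly Schur concave.
3. The weight function $u$ is bounded.

**PROPOSITION 4.1.** *Under conditions 1–3:*

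(a) *The critical points of $L$ are exactly the pairs $(\mathbf 0,I/\kappa)$ with $l'(\kappa)=0$.*

(b) *Subject to $\det\Sigma=\kappa^{-p}$, the unique minimizer of $E\{\rho(Q)\}$ is $(\mathbf 0,I/\kappa)$.*

**COROLLARY 4.1.** *Suppose that conditions 1–3 hold, $\rho\in\mathscr W^\circ$ and $\mathbf X^T\mathbf X\in\mathscr R$. Then $L$ has no critical point for $c<c_0$, and only a saddlepoint for $c=c_0$. For $c>c_0$ it has exactly two critical points, a local minimum and a saddlepoint. For each $\varepsilon$, the constrained M-functional is unique for all $c$ with at most one exception.*

COMMENTS. 1. The assumptions on $\mathbf X$ in Corollary 4.1 hold for i.i.d. components whose density $g$ is even, positive and strictly decreasing on $(0,\infty)$, with $\log g(e^v)$ strictly concave. The $t$, logistic and Laplace densities are examples. They also hold for $f(\mathbf x)\propto\exp(-\|\mathbf x\|_q)$ with $1\le q<\infty$. In all these cases $\mathbf X$ may be replaced by $\sqrt T\,\mathbf X$ with an independent $T\in\mathscr R$, since conditions 1 and 2 are preserved by scale mixing.

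2. Part (b) of the proposition is essentially due to Tatsuoka and Tyler (2000); it is included because it follows quickly from the proof of (a). That proof adapts the reflection arguments of Kent and Tyler [(2001), Proposition 3.1]. Rotational invariance is replaced by an infinitesimal form of Steiner symmetrization.

PROOF OF PROPOSITION 4.1. Put $V=\Sigma^{-1}$. Since $u(s)$ and $su(s)$ are bounded, $E\{\rho(Q)\}$ is continuously differentiable and can be differentiated under the expectation. A critical point of $L$ therefore satisfies

$$E\{u(Q)V(\mathbf X-\boldsymbol\mu)\}=\mathbf 0,\qquad E\{u(Q)V(\mathbf X-\boldsymbol\mu)(\mathbf X-\boldsymbol\mu)^T\}=\gamma I \tag{4.1}$$

for some scalar $\gamma$. By Lagrange multipliers, so does any minimizer in (b). We show that (4.1) forces $\boldsymbol\mu=\mathbf 0$ and $V\propto I$.

Write $\mathbf x=(x_1,\mathbf x')$ and

$$a=a(\mathbf x')=\mu_1-\sum_{k\ge2}V_{1k}(x_k-\mu_k)/V_{11}.$$

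The first component of $V(\mathbf x-\boldsymbol\mu)$ is $V_{11}(x_1-a)$. Also $Q=V_{11}(x_1-a)^2+Q'$, where $Q'$ depends only on $\mathbf x'$. By (4.1), the variable $u(Q)(X_1-a)$ has mean zero and is orthogonal to $X_k-\mu_k$ for $k\ge2$. Hence $E\{u(Q)(X_1-a)a\}=0$, that is,

$$\int\!\!\int_0^\infty y\,u(V_{11}y^2+Q')\;a\,\{f(a+y,\mathbf x')-f(a-y,\mathbf x')\}\,dy\,d\mathbf x'=0.$$

By condition 1, the product of $a$ and the expression in braces is negative almost everywhere on $\{a\ne0\}$. The factor involving $u$ is nonnegative, and it is positive on a nonempty open set. So the affine function $a$ vanishes identically. Applying this to every coordinate gives $\boldsymbol\mu=\mathbf 0$ and $V=\operatorname{diag}(\sigma_i^{-2})$ for some $\sigma_i>0$.

Suppose that the $\sigma_i$ are not all equal, say $\sigma_1>\sigma_2$. Equate the first two diagonal entries in (4.1), substitute $x_i=\sigma_iy_i$, and interchange $y_1$ and $y_2$ on half of the positive orthant. This gives

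$$\int(y_1^2-y_2^2)\,u(\mathbf y^T\mathbf y)\,\{f(\sigma_1y_1,\sigma_2y_2,\dots)-f(\sigma_1y_2,\sigma_2y_1,\dots)\}\,d\mathbf y=0,$$

where the integral is over positive $\mathbf y$ with $y_1>y_2$. The two displayed pairs of arguments have the same product, and $\sigma_1y_1$ is strictly the largest of the four numbers. By condition 2 the expression in braces is negative, a contradiction. So $V=\kappa I$ for some $\kappa>0$.

At $(\mathbf 0,I/\kappa)$, symmetry makes the gradient of $L$ in $\boldsymbol\mu$ vanish. It also makes the gradient in $V$ a multiple of $I$, and the trace of that gradient is $l'(\kappa)$. This proves (a).

For (b) it remains to show that the minimum is attained. Suppose that $(\boldsymbol\mu_n,V_n)$ leaves every compact set, with $\det V_n$ fixed. Along a subsequence, either the largest eigenvalue of $V_n$ diverges, or $V_n$ converges and $\|\boldsymbol\mu_n\|\to\infty$. In both cases, for each $s$, the ellipsoid $\{Q_n\le s\}$ meets any fixed ball in a set whose volume tends to zero. Hence $Q_n\to\infty$ in probability and $E\{\rho(Q_n)\}\to1$. But $E\{\rho(Q)\}<1$ at every parameter value, since $f>0$ almost everywhere. A minimizing sequence therefore has a convergent subsequence. ∎

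PROOF OF COROLLARY 4.1. The number of critical points follows from Theorem 2.1 and Proposition 4.1(a). By Proposition 4.1(b), $L(\boldsymbol\mu,\Sigma)\ge l(\kappa)$ for $\kappa=(\det\Sigma)^{-1/p}$, with equality only at $(\mathbf 0,I/\kappa)$. So the local minimum of $l$ gives a local minimum of $L$, and any other critical point of $l$ gives a saddlepoint.

Replacing $(\boldsymbol\mu,\Sigma)$ by $(\mathbf 0,I/\kappa)$ also preserves the constraint. The last assertion now follows from Comment 3 of Section 2. ∎

## 5. Regression

Consider the constrained M-functionals of regression of Mendes and Tyler (1996), with errors $e$ having a symmetric unimodal density $g$. At the true regression coefficient, the scale $\sigma$ is found from (1.3) with $p=1$, $S=e^2$ and $\kappa=\sigma^{-2}$ [Kent and Tyler (2001), Section 4].

Here $sf_S(s)=xg(x)$ with $x=\sqrt s$. By Theorem 2.1, $e^2$ is regular for every $\rho\in\mathscr W^\circ$ exactly when there is an $x_0>0$ such that

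$$x^{-2}\int_0^xy^2g(y)\,dy$$

is nondecreasing on $(0,x_0]$ and a version of $xg(x)$ is nonincreasing on $(x_0,\infty)$. Unimodality of $xg(x)$ on $(0,\infty)$ is sufficient. For such errors and weights, and for each $\varepsilon$, the scale is unique for all tuning constants with at most one exception.
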